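# Minimax Regret for Online Resource Allocation with Latent Customer Types and Hard Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform assigns $N$ tasks from each of $M$ customers to $J$ servers with hard capacities and unknown mean rewards. When the customers have at most $I$ latent types, we give a polynomial-time policy, tuned with $I$, whose regret against the full-information linear program is $\widetilde O(\sqrt{I(M+J)MN})$. The bound holds for every capacity vector and needs no prior, separation or balance condition. When $I\ge2$ divides $M$ and $J$, a lower bound matches it up to logarithmic factors at every common capacity level, whenever the rate is below the trivial bound $MN$. For arbitrary rewards, the same upper bound holds against the best plan that uses $I$ routing profiles. Over $K$ batches of new customers, regret against a fixed menu of $I$ profiles is $\widetilde O(\sqrt{I(KM+J)KMN})$, provided every server can take $N$ tasks per batch. Without that condition the rate can fail. The policy never clusters customers. It subtracts a random toll from each customer–server confidence index and lowers the tolls of servers that prove useful.

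**Keywords:** resource allocation, latent types, capacity constraints, minimax regret, matching bandits

## 1 Introduction

A service platform must learn which matches work while it is making them. In a large market it cannot try every pair. A customer may submit fewer tasks than there are servers, and a server may have room for only a few customers. The usual hope is that customers fall into a few latent types, so that the cost of learning depends on the number of types rather than the number of pairs.

Wang and You formulate this problem for a batch of $M$ customers, each with $N$ tasks, and $J$ capacitated servers. Their Thompson-sampling policy has a Bayesian regret bound of order $\sqrt{JN\log J}+J^{3/2}\sqrt{N/M}$ per customer. This bound does not improve when there are few types, and it is vacuous when $N<J$. They exploit types through a clustering step between batches, whose analysis requires every customer to visit every server. They leave open both a frequentist guarantee and a regret bound across batches.

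We determine what latent types are worth under hard capacities. With $I$ types, the regret per customer in one batch is at most
$$\sqrt{IN}+\sqrt{IJN/M},$$
up to logarithmic factors, and this is sharp in the worst case. In a market with as many customers as servers, each customer therefore pays as if there were only $I$ servers.

### 1.1 Main contributions

First, we prove this bound for every capacity vector, from a cold start (Corollary 1). Types may be arbitrarily rare or arbitrarily close. Theorem 2 gives a matching lower bound for equal capacities and $I\ge 2$ dividing $M$ and $J$. It covers every capacity level from a fully loaded system to an unconstrained one.

Second, the guarantee does not require types to exist. For an arbitrary reward matrix, the policy competes with the best feasible way to route customers according to $I$ profiles (Theorem 1). It estimates each customer–server pair from that pair's own observations, so no clustering error has to be controlled.

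Third, we obtain an end-to-end bound over $K$ batches, against a menu of profiles that is the same in all batches. If every server can take $N$ tasks per batch, the second term above falls to $\sqrt{IJN/(KM)}$ (Theorem 1 and Corollary 2). Proposition 1 shows that this capacity condition cannot simply be dropped.

### 1.2 Related work

**Matching while learning.** Johari et al. (2021) assume that the type distribution and the reward matrix are known. Hsu et al. (2022) allow unknown rewards in a queueing model and learn each client separately. Treating all pairs as unrelated arms of a combinatorial semi-bandit (Kveton et al., 2015) gives regret of order $\sqrt{JN}$ per customer, up to logarithms. Low-rank structure in matching and allocation is used by Sentenac et al. (2021), Erginbas et al. (2022) and Tang et al. (2026). Pal et al. (2023) limit how often each user may receive each item, which does not couple different users. To our knowledge, the minimax rate for latent types under shared capacities was not known.

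**Latent types without capacities.** The closest results concern context-lumpable bandits. In our notation, with $T$ tasks in total, Lee et al. (2023) prove regret $\widetilde O(\sqrt{I^3(M+J)T})$ and a lower bound of order $\sqrt{I(M+J)T}$. Lu and Zhang (2026) close that gap. They allow general arrival distributions and have a smaller logarithmic factor than we do. Their algorithm finds a short list containing one good server per type and tries each candidate on every customer. Capacities rule out both steps: a good allocation may need all $J$ servers, and a candidate may have no room for the trial. Our profile benchmark extends the best-subset benchmark of Azizi et al. (2022) to capacitated systems.

**Sources of the techniques.** Sparse graphs are known to support good assignments (Walkup, 1979; Jordan and Graves, 1995; Goel et al., 2010), and subsampling is a standard response to having many arms (Bayati et al., 2020). Arm-dependent penalties on confidence indices appear in Lattimore (2015). Our weight doubling follows Clarkson (1995). Our planning step combines the auction of Crawford and Knoer (1981) with inverse-gap exploration (Abe and Long, 1999). Random tests at several accuracies are used by Lee et al. (2023) and Lu and Zhang (2026). The new elements are the random tolls, the comparison of tolled duals with a sparse random copy of the benchmark, and a way to test servers without wasting scarce capacity.

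### 1.3 Organization

Section 2 defines the model and benchmarks. Section 3 presents the policy and the main theorem. Section 4 applies it to latent types and gives the lower bounds. Section 5 concludes, and the appendices contain the proofs.

## 2 Model and Regret Benchmark

The platform serves $K\ge1$ batches. Each batch has $M$ new customers and lasts $N$ rounds. In each round, every customer of the batch submits one task, and these tasks are processed in a fixed order. Server $j\in[J]$ can take at most $c_j\ge1$ tasks per batch. The $c_j$ are known integers with $\sum_j c_j\ge MN$. Write
$$H=KM,\qquad T=HN,\qquad b_j=c_j/N.$$

Assigning a task of customer $m\in[H]$ to server $j$ yields an independent Bernoulli reward with mean $r_{mj}$. Only that reward is observed. The matrix $r\in[0,1]^{H\times J}$ is fixed in advance and unknown. A policy is *admissible* if it is nonanticipating and never exceeds a capacity. Its expected total reward is denoted by $\mathrm{Rew}$.

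A server is *small* if $c_j<N$ and *large* otherwise. Let $J_0$ be the number of small servers, and put
$$D=H+J+KJ_0,\qquad L=\lceil 20\log(2JT)\rceil .$$
Thus $D\le M+2J$ for one batch, and $D=H+J$ when all servers are large. The letter $C$ denotes universal constants.

### 2.1 Full-Information Benchmarks and Regret

For each batch, consider the linear program
$$\max_{x\ge0}\ \sum_{m,j}r_{mj}x_{mj}\quad\text{s.t.}\quad \sum_jx_{mj}=1,\qquad \sum_mx_{mj}\le b_j ,$$
where $m$ ranges over that batch. Let $R^*$ be $N$ times the sum of these optimal values. No admissible policy earns more than $R^*$ in expectation, since its expected assignment frequencies are feasible.

An *$I$-profile plan* consists of probability vectors $p_1,\dots,p_I$ on $[J]$ and, for each batch $\tau$, disjoint sets $B_{\tau1},\dots,B_{\tau I}$ of its customers such that
$$\sum_i|B_{\tau i}|\,p_{ij}\le b_j\qquad\text{for all }j.$$
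Its value is $N\sum_{\tau,i}\sum_{m\in B_{\tau i}}\sum_jp_{ij}r_{mj}$. Customers outside these sets contribute nothing. Let $R_I^*$ be the largest value of an $I$-profile plan.

Suppose that $r$ has at most $I$ distinct rows, called *types*, and that all batches have the same type counts. The second condition is automatic when $K=1$. Averaging an optimal LP solution within each type then shows that $R^*_I=R^*$.

## 3 UCB with Random Tolls

Fix an accuracy $\epsilon\in[10/N,1]$. The policy proceeds in *steps*. A step computes a plan, plays it for one *regular round*, and occasionally keeps it for further rounds in order to test servers.

### 3.1 Tolls and Indices

When customer $m$ arrives, the policy draws independent uniform variables $\xi_{mj}\in[0,1]$ for $j\in[J]$. Each server has a *base weight* $\omega_j$, which starts at $1/J$ and may later be doubled. Its *weight* at the start of a step is
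$$w_j=\omega_j+\frac{\mathbb 1(j\text{ is small})}{\max\{1,J_0\}}+\frac1T\sum_{\text{earlier steps}}y_j, \tag{1}$$
where $y_j$ is the planned load defined in Section 3.2. Weights carry over between batches.

Let $\widehat r_{mj}$ be the mean of the $n_{mj}$ rewards recorded for $(m,j)$ in regular rounds. Define the toll, confidence bound and index by
$$\theta_{mj}=\frac{\xi_{mj}}{\epsilon Nw_j},\qquad U_{mj}=\min\Big\{1,\ \widehat r_{mj}+\sqrt{L/n_{mj}}\Big\},\qquad s_{mj}=U_{mj}-\theta_{mj},$$
with $U_{mj}=1$ when $n_{mj}=0$.

Informally, a pair's index stops overstating its reward once its confidence width falls below its toll. Its total overstatement is therefore $O(L/\theta_{mj})$, so most pairs are cheap to explore. The tolls also cost little. If $M=J$ and $c_j=N$, a group of customers of *any size* can be matched to an equally large group of servers at total toll $\widetilde O(M/(\epsilon N))$ per round. The cost thus scales with the number of groups.

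### 3.2 Plans

When capacity is abundant, a few servers may deserve much of the load, and their tolls must fall. Busy servers gain weight through (1). Lightly used servers have to be tested. A test displaces a planned assignment, so the plan should offer some assignments whose capacity is nearly worthless.

Split each customer into $N$ *tokens* of mass $1/N$. A *plan* places each token on a server or leaves it idle. It also labels some tokens *flexible* and sets prices $v_j\ge0$. Let $x_{mj}$ be the mass of customer $m$ on server $j$, and let $y_j=\sum_mx_{mj}$. Define
$$F=\{j\text{ large}:y_j\le b_j/2\},$$
$$u_m=\max\{0,\max_j(s_{mj}-v_j)\},\qquad a_m=\max\{0,\max_{j\in F}s_{mj}\}.$$

**Lemma 1.** *A plan with the following properties can be computed in polynomial time.*

*(a) $y_j\le b_j$ for all $j$, with equality if $v_j>0$. In particular, $v_j=0$ on $F$ and $a_m\le u_m$.*

*(b) $\sum_{m,j}x_{mj}s_{mj}\ge\sum_mu_m+\sum_jb_jv_j-L\epsilon M$.*

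*(c) Each flexible token of $m$ is idle or lies on a server with $s_{mj}\le u_m+\epsilon$.*

*(d) The flexible tokens of $m$ have total mass at least $\dfrac{\epsilon}{u_m-a_m+\epsilon}-\dfrac1N$.*

### 3.3 Audits and Execution

A *scale* is a number $\delta\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $\delta\le1$. A *radius* is a number $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $\lambda\ge1/M$. There are at most $L$ of each. Put
$$\ell_\delta=\Big\lceil\frac{4L}{\delta^2}\Big\rceil,\qquad W_\delta=\Big\lceil\frac{40\delta\ell_\delta}{\epsilon}\Big\rceil,\qquad q_\delta=\frac1{L^2W_\delta},\qquad \pi_\lambda=\frac1{4LD\lambda}.$$
Then $\ell_\delta\le5L/\delta^2$ and
$$\frac{160L}{\epsilon\delta}\le W_\delta\le\frac{201L}{\epsilon\delta}. \tag{2}$$
Let $G_\lambda$ be the bipartite graph of pairs $(m,j)$ in the current batch with $\xi_{mj}\le\lambda$.

**Algorithm 1 (UCB with random tolls, UCB-RT).** Repeat the following step until the last batch ends.

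1. Compute the indices and the plan of Lemma 1.
2. Play a regular round. Each customer draws one of its tokens uniformly and *requests* that token's server, if it has one. Record the rewards of honored requests.
3. Select at most one pair $(\delta,\lambda)$, each with probability $q_\delta$. If one is selected, run an *audit*:
   - Mark each edge of $G_\lambda$ independently with probability $\pi_\lambda$. Open a *test* on every marked edge $(m,j)$ that has $j\in F$ and shares no endpoint with another marked edge.
   - Play the same plan for $W_\delta$ more rounds, or until the batch ends. In each round, every customer draws a token and a fair coin. If the token is flexible, the coin shows heads, and the customer has an open test on $j$, it requests $j$ instead. These test requests are the only ones whose rewards are recorded, and only the test uses them.
   - After its $k$th observation, with sample mean $\overline X_k$, a test *fails* if $\overline X_k+\sqrt{L/k}<\max\{u_m,a_m+2\delta\}$. Otherwise it *passes* if $k=\ell_\delta$. Either outcome closes the test. A pass doubles $\omega_j$ if $\omega_j<1$.

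A request is honored if the server has remaining capacity, and is *refused* otherwise. In round $n$ of a batch, a task with no honored request goes to any server $j$ that has received fewer than $b_jn$ tasks in the batch. We call this a *fallback* and discard its outcome.

Before any task of round $n$, fewer than $Mn\le\sum_jb_jn$ tasks have been placed. A fallback server therefore exists and has remaining capacity, so UCB-RT is admissible. Its running time is polynomial in $K,M,N,J$.

### 3.4 Regret

**Theorem 1.** *For every capacity vector, every $r\in[0,1]^{H\times J}$, every $\epsilon\in[10/N,1]$ and every $I\ge1$, UCB-RT satisfies*
$$R_I^*-\mathrm{Rew}\le C\Big(L^2\epsilon T+\frac{L^6ID}{\epsilon}\Big).$$
*For a given $I$, the choice $\epsilon=L^2\sqrt{ID/T}$ yields*
$$R_I^*-\mathrm{Rew}\le CL^4\sqrt{IDT}.$$

This choice is always at least $10/N$. If it exceeds one, every admissible policy meets the last bound. Below, UCB-RT refers to this tuning.

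The proof replaces the benchmark by a random plan that has the same expected value and uses only pairs with small $\xi_{mj}$. Regret is then charged to pairs whose reward exceeds $u_m+v_j$. On small or busy servers, the weights bound this excess directly. On a server in $F$, the excess is at most a fixed multiple of the probability that an audit doubles its weight, and that can happen at most $L$ times.

## 4 Systems with Latent Types

### 4.1 A Single Batch

**Corollary 1.** *Let $K=1$. Suppose every row of $r$ lies within $\eta\ge0$, in the maximum norm, of one of $I$ vectors. For every capacity vector, UCB-RT satisfies*
$$R^*-\mathrm{Rew}\le 2\eta T+CL^4\sqrt{I(M+J)T}.$$

The following lower bound applies to any number of batches.

**Theorem 2.** *Let $I\ge2$ divide $M$ and $J$, and let all servers have the same capacity $c\ge MN/J$. For every admissible policy there is a matrix $r$ with at most $I$ distinct rows such that*
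$$R_I^*-\mathrm{Rew}\ge c_0\min\big\{T,\sqrt{I(H+J)T}\big\},$$
*where $c_0>0$ is universal.*

In this setting, the minimax regret for one batch is therefore $\widetilde\Theta(\min\{T,\sqrt{I(M+J)T}\})$ at every capacity level.

### 4.2 Successive Batches

When all servers are large, Theorem 1 gives regret $\widetilde O(\sqrt{I(KM+J)T})$ against $R_I^*$, and Theorem 2 shows that this is sharp. The customers may change arbitrarily from batch to batch.

Suppose now that types are drawn independently with probabilities $\rho_i$, and that type $i$ has mean rewards $\bar r_{ij}$. The type-level benchmark of Wang and You is
$$\psi^*=\max\Big\{N\sum_{i,j}\rho_ip_{ij}\bar r_{ij}\ :\ M\sum_i\rho_ip_{ij}\le b_j\text{ for all }j\Big\},$$
where each $p_i$ is a probability vector.

**Corollary 2.** *If $c_j\ge N$ for all $j$, then, with $\mathrm{Rew}$ averaged over the types, UCB-RT satisfies*
$$\psi^*-\frac{\mathrm{Rew}}{H}\le\frac{3N}{2}\sqrt{\frac IM}+CL^4\Big(\sqrt{IN}+\sqrt{\frac{IJN}{KM}}\Big).$$
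*If instead every batch contains exactly $M\rho_i$ customers of type $i$, the first term is absent.*

The first term reflects the random composition of a batch. The other two are the costs of learning about customers and about servers.

Small servers can prevent transfer between batches.

**Proposition 1.** *Let $M=1$, $N\ge4$, $K=J=8N^4$, and $c_j=1$ for all $j$. For every admissible policy there is an instance with at most two types such that $R_2^*-\mathrm{Rew}\ge T/4$.*

Here $\sqrt{2(H+J)T}=2T/\sqrt N$ and $L=O(\log N)$. The term $KJ_0$ therefore cannot be deleted from $D$.

## 5 Conclusion

Within a batch, latent types give the same worst-case rate under hard capacities as they do without capacities, and the rate is attained without estimating the types. Across batches, two numbers per server carry enough information when all servers are large.

Our constants and logarithmic factors are large, and we have not evaluated the policy numerically. Three questions remain open: the optimal rate across batches with small servers, the optimal rate for each unequal capacity vector, and regret against menus that change between batches.

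## References

N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade, and M. Ghavamzadeh. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001, 2022.

M. Bayati, N. Hamidi, R. Johari, and K. Khosravi. Unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. *NeurIPS*, 2020.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

V. P. Crawford and E. M. Knoer. Job matching with heterogeneous firms and workers. *Econometrica*, 49(2), 1981.

Y. E. Erginbas, S. Phade, and K. Ramchandran. Interactive recommendations for optimal allocations in markets with constraints. arXiv:2207.04143, 2022.

A. Goel, M. Kapralov, and S. Khanna. Perfect matchings via uniform sampling in regular bipartite graphs. *ACM Transactions on Algorithms*, 6(2), 2010.

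W.-K. Hsu, J. Xu, X. Lin, and M. R. Bell. Integrated online learning and adaptive control in queueing systems with uncertain payoffs. *Operations Research*, 70(2), 2022.

R. Johari, V. Kamble, and Y. Kanoria. Matching while learning. *Operations Research*, 69(2), 2021.

W. C. Jordan and S. C. Graves. Principles on the benefits of manufacturing process flexibility. *Management Science*, 41(4), 1995.

B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015.

T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, and C. Szepesvári. Context-lumpable stochastic bandits. *NeurIPS*, 2023.

C. Lu and Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.

S. Pal, A. S. Suggala, K. Shanmugam, and P. Jain. Blocked collaborative bandits: Online collaborative filtering with per-item budget constraints. arXiv:2311.03376, 2023.

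F. Sentenac, J. Yi, C. Calauzènes, V. Perchet, and M. Vojnovic. Pure exploration and regret minimization in matching bandits. *ICML*, 2021.

Z. Tang, W. Chen, and K. Xu. Match made with matrix completion: Efficient learning under matching interference. arXiv:2601.06982, 2026.

D. W. Walkup. On the expected value of a random assignment problem. *SIAM Journal on Computing*, 8(3), 1979.

Z. Wang and W. You. A multi-armed bandit approach to online resource allocation for service platforms. Preprint.

# Appendix

## A Proof for the Planning Step

*Proof of Lemma 1.* Number each customer's tokens $k=1,\dots,N$ and put $\beta_k=\epsilon N/k$. A *contract* is a server $j$ together with a bid $\gamma\in\{0,\epsilon,2\epsilon,\dots\}$. Token $k$ of customer $m$ values this contract at
$$s_{mj}-\gamma+\beta_k\mathbb 1(\gamma=0),$$
and values being idle at $\beta_k$.

Run deferred acceptance. An unplaced token takes its best option among idleness and the contracts on which it has not been rejected. A server holding $c_j+1$ tokens rejects one with the lowest bid. No bid exceeds one, so there are at most $MNJ(1+1/\epsilon)$ rejections. Call a token flexible if it ends idle or with bid zero.

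Set $v_j=0$ if server $j$ never rejects. Otherwise let $v_j$ be its highest rejected bid plus $\epsilon$. A server that has rejected stays full, which gives (a). Two further facts hold:

- Every bid held by $j$ at the end is at least $v_j-\epsilon$.
- The contract $(j,v_j)$ is never rejected, so every token ends with an option at least as valuable.

Hence each token of $m$ ends with value at least $u_m$. If token $k$ lies on server $j$, then $s_{mj}\ge u_m+v_j-\epsilon-\beta_k$. If it is idle, then $0\ge u_m-\beta_k$. Sum over tokens and divide by $N$. Since $\sum_jy_jv_j=\sum_jb_jv_j$ and $N^{-1}\sum_k\beta_k\le\epsilon(1+\log N)$, we obtain (b).

A zero bid held at $j$ implies $v_j\le\epsilon$. Then $s_{mj}\le u_m+\epsilon$, which proves (c).

A token with a positive bid has value at most $u_m+\epsilon$. Idleness and the zero bids on $F$ are never rejected, so token $k$ has value at least $a_m+\beta_k$. Thus every token with $k<\epsilon N/(u_m-a_m+\epsilon)$ is flexible, which proves (d). ∎

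## B High-Probability Events

Fix an optimal $I$-profile plan and put $P_j=\sum_ip_{ij}$, so that $\sum_jP_j=I$.

### B.1 A sparse copy of the benchmark

**Lemma 2.** *There is a nonnegative random matrix $x'$, determined by $\xi$, with $N\,\mathbb E\sum_{m,j}r_{mj}x'_{mj}=R_I^*$. Its row sums are at most one. In each batch, its $j$th column sum is at most $\min\{b_j,MP_j\}$. With probability at least $1-2H(J+M)e^{-L}$, both of the following hold.*

*(S1) Every pair with $x'_{mj}>0$ has a radius $\lambda_{mj}\ge\xi_{mj}$ such that $x'_{mj}\le16LP_j/\lambda_{mj}$.*

*(S2) In every batch, $\sum_mx'_{mj}\xi_{mj}\le16LP_j\max\{1,b_j\}$ for all $j$.*

*Proof.* Fix a set $B=B_{\tau i}$ of size $\nu\ge1$ and put $z_j=\nu p_{ij}$. Let $\lambda_j$ be the smallest radius that is at least $\min\{1,8L\max\{1,z_j\}/\nu\}$. Then
$$\lambda_j\le16L\max\{1,z_j\}/\nu. \tag{3}$$
We seek a nonnegative matrix on $B\times[J]$ with row sums one and column sums $z_j$, supported on the pairs with $\xi_{mj}\le\lambda_j$.

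Let $\alpha=4L/\nu$. If $\alpha\ge1/2$, all $\lambda_j$ equal one and the matrix exists. Otherwise split server $j$ into $\lceil z_j\rceil$ pieces with equal demands, each at most one. Join each customer to each piece independently with probability $\alpha$. A customer is joined to some piece of $j$ with probability at most $\lambda_j$. By monotone coupling, it suffices to find a flow in this graph.

By max-flow min-cut, the flow exists unless some set of $a\ge1$ customers has non-neighbors of total demand greater than $\nu-a$. For a fixed set, each piece is a non-neighbor independently with probability $\varphi\le e^{-\alpha a}$. There are at most $J+\nu$ pieces, so the case $a=\nu$ has probability at most $(J+\nu)e^{-4L}$.

Let $a<\nu$ and $k=\min\{a,\nu-a\}$. Demands are at most one and sum to $\nu$. By Jensen's inequality, the moment generating function of the non-neighbor demand is at most that of $\mathrm{Binomial}(\nu,\varphi)$. The Chernoff bound therefore gives failure probability at most $e^{\nu h(a/\nu)}\varphi^{\nu-a}$, where $h$ is the binary entropy. Moreover,
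$$\binom{\nu}{a}\le e^{\nu h(a/\nu)}\le(e\nu)^k,\qquad \alpha a(\nu-a)\ge2Lk.$$
The union over all sets of size $a$ has probability at most $(e\nu)^{2k}e^{-2Lk}\le e^{-L}$. Thus the matrix exists except with probability $2(J+M)e^{-L}$.

On $B$, let $x'$ be the unique such matrix of minimum Euclidean norm. If none exists, put $x'_{mj}=p_{ij}$. This rule commutes with permutations of $B$, and the rows of $\xi$ are exchangeable. Since the column sums are always $z_j$, we get $\mathbb Ex'_{mj}=p_{ij}$. Customers outside all the sets $B_{\tau i}$ receive zero rows. This proves the assertions about the value and the sums.

When the matrix exists, (3) gives
$$x'_{mj}\le\min\{1,z_j\}\le16Lp_{ij}/\lambda_j$$
and
$$\sum_{m\in B}x'_{mj}\xi_{mj}\le z_j\lambda_j\le16Lp_{ij}\max\{1,b_j\}.$$
The first inequality gives (S1), and summing the second over $i$ gives (S2). There are at most $H$ nonempty sets $B_{\tau i}$. ∎

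### B.2 Few tests can pass

**Lemma 3.** *With probability at least $1-2KLe^{-L}$, the following holds at every step in which $U_{mj}\ge r_{mj}$ for all current pairs. For every radius $\lambda$,*
$$\sum_{(m,j)\in G_\lambda,\ j\in F}\omega_j(r_{mj}-a_m)^+\le\frac{4L\lambda}{\epsilon N}(M+d),$$
*where $d$ is the number of doublings so far in the current batch.*

*Proof.* Fix a batch and a radius. Condition on $G_\lambda$ and on the base weights at the start of the batch. The variables $\xi_{mj}$ on $G_\lambda$ are then independent and uniform on $[0,\lambda]$.

Fix a candidate value of $(F,\omega)$. With $j$ ranging over the neighbors of $m$ in $F$, define
$$\Lambda_m(a)=\frac{\epsilon N}{\lambda}\sum_j\omega_j(r_{mj}-a)^+,\qquad a_m^0=\max\Big\{0,\max_j\Big(r_{mj}-\frac{\xi_{mj}}{\epsilon N\omega_j}\Big)\Big\}.$$
The event $a_m^0<a$ requires $\xi_{mj}\ge\epsilon N\omega_j(r_{mj}-a)^+$ for all these $j$. Its probability is therefore at most $e^{-\Lambda_m(a)}$. The function $\Lambda_m$ is continuous and nonincreasing, with $\Lambda_m(1)=0$. Hence $\Lambda_m(a_m^0)$ is stochastically dominated by a unit exponential variable. These variables are independent across $m$, so
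$$\mathbb P\Big(\sum_m\Lambda_m(a_m^0)>2z\Big)\le2^Me^{-z}.$$

Fewer than $2M$ large servers lie outside $F$. After $d$ doublings, there are therefore at most $(J+1)^{2M}J^d$ candidates for $(F,\omega)$. Take $z=L(M+d+1)$ and sum over the candidates and over $d\ge0$. The total failure probability is at most $2e^{-L}$.

For the actual $(F,\omega)$, the inequalities $U_{mj}\ge r_{mj}$ and $w_j\ge\omega_j$ give $a_m\ge a_m^0$. Thus $\sum_m\Lambda_m(a_m)\le4L(M+d)$. A union bound over batches and radii completes the proof. ∎

### B.3 The good event

Let $\mathcal E$ be the event that the conclusions of Lemmas 2 and 3 hold, together with the following.

- **(E1)** Every sample mean used by the policy, when based on $k$ observations, is within $\sqrt{L/k}$ of its expectation.
- **(E2)** In any $n$ consecutive rounds of a batch, server $j$ receives at most $b_jn+f_j$ requests, where $f_j=\sqrt{2Lc_j}+L$.
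- **(E3)** In every full-length audit at scale $\delta$, each customer with flexible mass at least $\epsilon/(10\delta)$ draws a flexible token together with heads at least $\ell_\delta$ times.
- **(E4)** Every graph $G_\lambda$ has maximum degree at most $LD\lambda$.
- **(E5)** For every $j$, $\ \sum_{m\in[H]}\xi_{mj}^{-1}\mathbb 1(\xi_{mj}>1/H)\le2LH$.

**Lemma 4.** $\mathbb P(\mathcal E^c)\le1/(2JT)$.

*Proof.* Each individual inequality above fails with probability at most $e^{-L}$, for the following reasons.

For (E1), apply Hoeffding's inequality to each stream of observations.

For (E2), the request probabilities for $j$ in a round sum to at most $y_j\le b_j$ if $j$ is not under test. If it is under test, they sum to at most $b_j/2+1/2\le b_j$. Apply Bernstein's inequality for martingales.

For (E3), the count is binomial with mean at least $2\ell_\delta$, so the lower tail is at most $e^{-\ell_\delta/4}$.

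For (E4), each degree is binomial with mean at most $D\lambda$, and $D\lambda\ge1$.

For (E5), each summand $X$ lies in $[0,H]$ and has mean $\log H$. Thus $\mathbb Ee^{X/H}\le1+2(\log H)/H$, and Markov's inequality applies.

A union bound, including Lemmas 2 and 3, gives $\mathbb P(\mathcal E^c)\le10L(2JT)^2e^{-L}\le1/(2JT)$. ∎

## C Proofs for UCB-RT

Index the steps by $t$. There are at most $N$ in each batch. Let $\mathbb E_t$ and $\mathbb P_t$ condition on $\xi$ and on the history before step $t$. Each nonnegative quantity that we bound on $\mathcal E$ is always at most $2JT$. By Lemma 4, the complement adds at most one to its expectation.

### C.1 Decomposition of regret

With sums over the current batch, define
$$V_t=\sum_{m,j}x'_{mj}(r_{mj}-u_m-v_j)^+,\qquad \Phi_t=\sum_{m,j}x_{mj}(s_{mj}-r_{mj})^+.$$
Let $\Gamma$ be the total number of refused requests. Let $A$ be the sum of $(u_m+\epsilon-r_{mj})^+$ over all honored test requests.

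**Lemma 5.** $R_I^*-\mathrm{Rew}\le L\epsilon T+2\,\mathbb E\sum_t(V_t+\Phi_t)+\mathbb EA+\mathbb E\Gamma$.

*Proof.* Give a token of $m$ on server $j$ the *credit* $\min\{s_{mj},r_{mj}\}$, and give an idle token credit zero. A task's mean reward is at least the credit of its drawn token, with two exceptions. A refused request loses at most one. An honored test request loses at most $(u_m+\epsilon-r_{mj})^+$, by Lemma 1(c).

The expected credit in any round of step $t$ is $\sum x_{mj}s_{mj}-\Phi_t$. By the row and column bounds in Lemma 2 and by Lemma 1(b),
$$\sum_{m,j}r_{mj}x'_{mj}\le\sum_mu_m+\sum_jb_jv_j+V_t\le\sum_{m,j}x_{mj}s_{mj}+L\epsilon M+V_t.$$
Sum over all rounds and take expectations. The left side sums to $R_I^*$. The conditional expected length of a step is at most $1+\sum_{\delta,\lambda}q_\delta W_\delta\le2$. ∎

### C.2 Refusals and tests

Put $n_*=2+L+\sqrt{2LN}$.

**Lemma 6.** *On $\mathcal E$, we have $\Gamma\le\epsilon T+4LD/\epsilon$, and no large server refuses a request in the first $N-n_*$ rounds of a batch.*

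*Proof.* Fix a batch. Let $S_j(n)$ count all requests and fallbacks sent to $j$ through round $n$. Server $j$ has then refused $(S_j(n)-c_j)^+$ requests.

Suppose the last of these fallbacks occurred in round $n_0$. No refusal at $j$ preceded it, so just afterwards the count was below $b_jn_0+1$. Applying (E2) to rounds $n_0,\dots,n$ gives
$$S_j(n)\le b_j(n+1)+1+f_j.$$
This also holds if there was no fallback. For $b_j\ge1$ and $n\le N-n_*$, the right side is at most $c_j$.

In the whole batch, server $j$ refuses at most $b_j+1+f_j$ requests, and only if it is exhausted. The exhausted servers have total capacity at most $MN$, so there are at most $M+J_0$ of them. By Cauchy–Schwarz,
$$\Gamma\le K\Big[M+\sqrt{2L(M+J_0)MN}+(L+1)(M+J_0)\Big]\le\sqrt{2LDT}+3LD.$$
The claim follows from the AM–GM inequality. ∎

**Lemma 7.** $\mathbb EA\le\epsilon T+1$.

*Proof.* On $\mathcal E$, a test that is still open after $k\ge1$ observations has $r_{mj}\ge u_m-2\sqrt{L/k}$. A test at scale $\delta$ therefore contributes at most
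$$1+\epsilon\ell_\delta+4\sqrt{L\ell_\delta}\le15L/\delta$$
to $A$. An audit has at most $M$ tests. By (2), $\sum_{\delta,\lambda}q_\delta\cdot15LM/\delta\le\epsilon M$. Sum over at most $KN$ steps. ∎

### C.3 The cost of optimism

Weights never decrease. Let $\overline w_j$ be their final values.

**Lemma 8.** $\mathbb E\sum_j\overline w_j\le C$.

*Proof.* The last two terms of (1) each sum to at most one over $j$, and the initial base weights sum to one. It remains to bound the doublings.

On $\mathcal E$, a test that passes at scale $\delta$ has
$$r_{mj}\ge a_m+2\delta-2\sqrt{L/\ell_\delta}\ge a_m+\delta.$$
Let $Y_t$ be the sum of $\omega_j$ over the edges marked in step $t$ that have $j\in F$ and $r_{mj}\ge a_m+\delta$. On $\mathcal E$, step $t$ increases $\sum_j\omega_j$ by at most $Y_t$.

Let $d_\tau$ be the number of doublings in batch $\tau$. Lemma 3 and (2) give, on $\mathcal E$,
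$$\mathbb E_tY_t\le\sum_{\delta,\lambda}\frac{q_\delta\pi_\lambda}{\delta}\cdot\frac{4L\lambda}{\epsilon N}(M+d_\tau)\le\frac{M+d_\tau}{160LDN}.$$
Each base weight doubles at most $L$ times, so $\sum_\tau(M+d_\tau)\le H+JL\le LD$. Hence $\sum_t\mathbb E_tY_t\le1$ on $\mathcal E$. Finally, $\mathbb E\sum_tY_t=\mathbb E\sum_t\mathbb E_tY_t$. ∎

**Lemma 9.** $\mathbb E\sum_t\Phi_t\le\mathbb E\Gamma+C(L^2\epsilon T+LJ/\epsilon)$.

*Proof.* The sum $\sum_t\Phi_t$ has the same expectation as the sum of $(s_{mj}-r_{mj})^+$ over the requests in regular rounds. Refused requests contribute at most $\Gamma$.

Put $\vartheta_{mj}=\epsilon+\xi_{mj}/(\epsilon N\overline w_j)$. On $\mathcal E$, an honored request made after $k\ge1$ recorded observations contributes at most
$$\epsilon+\big(2\sqrt{L/k}-\vartheta_{mj}\big)^+.$$
The first honored request contributes at most $\epsilon+(1-\vartheta_{mj})^+$. For every $\vartheta>0$, comparison with an integral gives
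$$(1-\vartheta)^++\sum_{k\ge1}\big(2\sqrt{L/k}-\vartheta\big)^+\le5L/\vartheta.$$
Thus the honored requests contribute at most $\epsilon T+5L\sum_{m,j}1/\vartheta_{mj}$. By (E5),
$$\sum_{m,j}\frac1{\vartheta_{mj}}\le\frac{\#\{(m,j):\xi_{mj}\le1/H\}}{\epsilon}+2L\epsilon T\sum_j\overline w_j.$$
The count has expectation $J$. Apply Lemma 8. ∎

### C.4 The cost of tolls

**Lemma 10.** $\mathbb E\sum_tV_t\le C(\epsilon T+L^6ID/\epsilon)$.

*Proof.* We bound the terms on $\mathcal E$. There, the definition of $u_m$ and (E1) give
$$(r_{mj}-u_m-v_j)^+\le\theta_{mj}. \tag{4}$$
We divide the servers at each step into four classes.

*Small servers.* Here $w_j\ge1/J_0$. By (4) and (S2), server $j$ contributes at most $16LP_jJ_0/(\epsilon N)$ per step. The total is at most $16LIKJ_0/\epsilon$.

*Large servers outside $F$.* Consider the $k$th step of the entire run in which $j$ belongs to this class. For $k=1$, its contribution is at most $MP_j$. For $k\ge2$, equation (1) gives $w_j\ge(k-1)b_j/(2T)$. By (4) and (S2), its contribution is then at most
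$$\frac{32LP_jH}{\epsilon(k-1)}.$$
The total over $j$ and $k$ is at most $IM+32L^2IH/\epsilon$.

*Servers in $F$ with $\omega_j\ge1$.* Their tolls are at most $1/(\epsilon N)$, so their total contribution is at most $H/\epsilon$.

*Servers in $F$ with $\omega_j<1$.* Here $v_j=0$. Pairs with $r_{mj}-u_m\le2\epsilon$ contribute at most $2\epsilon T$ in total. Every other pair has a unique scale $\delta=\delta_{mj}$ such that
$$2\delta<r_{mj}-a_m\le4\delta.$$
Since $a_m\le u_m$, it contributes at most $4\delta x'_{mj}$.

Call such a pair *late* if the step starts in a round $n$ with $n+W_\delta>N-n_*$. For each scale, at most $W_\delta+n_*+1$ steps of a batch have this property. By (2), late pairs contribute at most
$$H\sum_\delta4\delta(W_\delta+n_*+1)\le C\big(L^2H/\epsilon+\epsilon T\big).$$

Call the remaining pairs with $x'_{mj}>0$ *critical*. Let $Z_{tj}$ be the event that, for some critical pair $(m,j)$, step $t$ runs the audit $(\delta_{mj},\lambda_{mj})$ and opens a test on $(m,j)$. These events are disjoint for different $m$, because a server has at most one test per step.

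By (S1), a critical pair is an edge of $G_{\lambda_{mj}}$. By (E4), a marked edge shares no endpoint with another marked edge with probability at least $1/2$. Using (2),
$$\mathbb P_t(Z_{tj})\ge\sum_{m:\,(m,j)\text{ critical}}\frac{q_{\delta_{mj}}\pi_{\lambda_{mj}}}{2}\ge\frac{\epsilon}{1608L^4D}\sum_{m:\,(m,j)\text{ critical}}\frac{\delta_{mj}}{\lambda_{mj}}.$$
By (S1), each critical pair contributes at most $64LP_j\delta_{mj}/\lambda_{mj}$ to $V_t$. The critical pairs at server $j$ therefore contribute at most
$$\frac{CL^5DP_j}{\epsilon}\,\mathbb P_t(Z_{tj}). \tag{5}$$

We claim that, on $\mathcal E$, the event $Z_{tj}$ doubles $\omega_j$. The tested pair satisfies $r_{mj}\ge\max\{u_m,a_m+2\delta\}$, so by (E1) the test never fails. It also satisfies $u_m-a_m\le4\delta$. By Lemma 1(d), customer $m$ has flexible mass at least
$$\frac{\epsilon}{5\delta}-\frac1N\ge\frac{\epsilon}{10\delta}.$$
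Since the pair is not late, the audit runs to full length and, by Lemma 6, server $j$ refuses no request during it. By (E3), the test collects $\ell_\delta$ observations and passes. This proves the claim.

Consequently $\sum_t\mathbb 1(Z_{tj})\le L$ on $\mathcal E$, and
$$\mathbb E\sum_t\mathbb P_t(Z_{tj})=\mathbb E\sum_t\mathbb 1(Z_{tj})\le L+1.$$
Summing (5) over $t$ and $j$ gives $CL^6ID/\epsilon$ in expectation. ∎

*Proof of Theorem 1.* Substitute Lemmas 6, 7, 9 and 10 into Lemma 5. ∎

## D Proofs for Latent Types

*Proof of Corollary 1.* Group the customers by a nearest vector, and average an optimal LP solution within each group. The result is an $I$-profile plan. Averaging preserves the objective computed with the $I$ vectors, so $R_I^*\ge R^*-2\eta T$. Apply Theorem 1 with $D\le M+2J$. ∎

*Proof of Corollary 2.* Let $p_1,\dots,p_I$ attain $\psi^*$. In a batch with $M_i$ customers of type $i$, assign $\min\{M_i,\lfloor M\rho_i\rfloor\}$ of them to profile $i$. This plan is feasible. Its expected shortfall from $M\rho_i$ customers is at most
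$$\mathbb E(M\rho_i-M_i)^++\min\{1,M\rho_i\}\le\tfrac32\sqrt{M\rho_i}.$$
Summing over $i$ gives $\mathbb ER_I^*\ge H\psi^*-\frac32KN\sqrt{IM}$. With exact type counts there is no shortfall. Apply Theorem 1 conditionally on the types. ∎

*Proof of Theorem 2.* Put $\nu=M/I$ and $b=c/N\ge M/J$. We use two random instances with means in $\{\frac12,\frac12+\Delta\}$, where $\Delta\le\frac14$. A pair is *good* if it has the larger mean.

Suppose two models differ only in that the second makes a certain set of pairs good. Let $X\le\overline X$ count the tasks assigned to those pairs. The chain rule for relative entropy, Pinsker's inequality, and $\mathrm{KL}(\frac12,\frac12+\Delta)\le\frac83\Delta^2$ give
$$\mathbb E_1X\le\mathbb E_0X+2\Delta\overline X\sqrt{\mathbb E_0X}. \tag{6}$$

*Unknown customer types.* Divide the servers into $I$ equal pools. Give each customer an independent uniform type, and make type $i$ good exactly on pool $i$. For each customer, apply (6) against the model in which that customer has no good server, and average over its type. The policy's expected fraction of good assignments is at most
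$$1/I+2\Delta\sqrt{N/I}.$$

Let profile $i$ be uniform on pool $i$. It is feasible to put exactly $\nu$ customers of each batch on each profile. If the batch has $M_i$ customers of type $i$, then $\min\{M_i,\nu\}$ of them can be put on profile $i$. Since $\mathrm{Var}(M_i)=\nu(1-1/I)$, the expected good fraction of this plan is at least
$$1-\tfrac12\sqrt{1-1/I}\ \ge\ 1/I+0.14.$$
With $\Delta=\frac1{50}\min\{1,\sqrt{I/N}\}$, the expected regret is at least $\Delta T/10$. This has order $\min\{T,\sqrt{IHT}\}$.

*Unknown server qualities.* Let every batch contain $\nu$ customers of each type. Put $g=\min\{b,\nu\}$ and $q=\nu/(8Jg)$. Since $g\ge M/J$, we have $Iq\le1/8$ and $q\le1/16$. Make each type–server pair good independently with probability $q$.

Let $X_{ij}\le KNg$ count the tasks of type $i$ assigned to server $j$. Write $\mathbb E_0X_{ij}$ for its mean given that $(i,j)$ is not good. Then
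$$\sum_{i,j}\mathbb E_0X_{ij}\le\frac{T}{1-q}\le\frac{16T}{15},\qquad qKNg=\frac{T}{8IJ}.$$
By (6) and Cauchy–Schwarz, the policy's expected good fraction is at most
$$\frac1{15}+\frac{\Delta}{3}\sqrt{\frac{T}{IJ}}.$$

Let $Y_i$ be $g$ times the number of servers that are good for type $i$ and no other type. A profile plan can send load $\min\{\nu,Y_i\}$ of type $i$ to these servers and put the rest on the remaining capacity. We have
$$\tfrac7{64}\nu\le\mathbb EY_i\le\tfrac18\nu,\qquad \mathbb EY_i^2\le g\,\mathbb EY_i+(\mathbb EY_i)^2\le\tfrac98\nu\,\mathbb EY_i.$$
Since $\min\{\nu,Y\}\ge Y-Y^2/(4\nu)$, this plan has expected good fraction at least $\frac{23}{32}\cdot\frac7{64}>0.0785$. With $\Delta=\frac1{200}\min\{1,\sqrt{IJ/T}\}$, the expected regret is at least $\Delta T/100$. This has order $\min\{T,\sqrt{IJT}\}$.

In each construction, some realization has regret at least the average. Taking the larger of the two bounds proves the theorem. ∎

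*Proof of Proposition 1.* Choose disjoint sets $A_1,A_2$ of $N$ servers each, uniformly at random, and call their members *special*. Give each customer an independent uniform type $i\in\{1,2\}$. Its mean reward is one on $A_i$, zero on $A_{3-i}$, and one half elsewhere. The uniform profiles on $A_1$ and $A_2$ give $R_2^*=T$.

Given the two sets, a customer's first reward on a special server is a fair coin independent of the past. Until some customer visits two special servers, we can therefore couple the process with one in which all rewards are fair coins. In that process, the policy's choices are independent of the sets. A customer cannot visit the same server twice, so the probability that some customer visits two special servers is at most
$$K\binom N2\Big(\frac{2N}{J}\Big)^2\le\frac14.$$
The expected number of tasks on special servers is thus at most $K+T/4$. Averaged over the instance,
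$$\mathrm{Rew}\le\frac T2+\frac12\Big(K+\frac T4\Big)\le\frac{3T}{4}.$$
Some realization therefore has regret at least $T/4$. ∎
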